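\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\DeclareMathOperator{\artanh}{artanh}

\title{Higher-Order Courtade--Kumar Inequalities: Parities Are the Most Informative Correlation-Immune Functions in Low and High Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Courtade--Kumar inequality says that no Boolean function of uniform bits reveals more about a noisy copy of those bits than a single coordinate does. We ask how much a function can reveal if it is independent of every set of fewer than $k$ coordinates. Let $\alpha$ be the crossover probability and let $\rho=1-2\alpha$. We prove that the parity of $k$ bits is optimal in two regimes, both uniform in $k$ and in the dimension. The first is $k\alpha\le c_0$, where $c_0>0$ is a very small absolute constant. The second is $\rho^k\le 1/3$, or $\rho^k\le 2/3$ for balanced functions. In both regimes the maximizers are exactly the functions with sensitivity $k$ at every point. The intermediate range remains open for $k\ge2$. The low-noise result follows from a fractional moment inequality that holds for every Boolean function. That inequality also gives an isoperimetric bound with the optimal constant for resilient functions, and a Courtade--Kumar inequality at short times for symmetric random walks on every finite abelian group. The latter fails for general reversible chains.
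\end{abstract}

\section{Introduction}

A Boolean function can say nothing about any one of its inputs and still say a great deal about all of them together. This paper studies how much of that joint information survives noise.

Let $X$ be uniform on $\{-1,1\}^n$, and obtain $Y$ by flipping each coordinate independently with probability $\alpha\in(0,1/2)$. Put $\rho=1-2\alpha$ and let $H$ denote entropy in bits. Courtade and Kumar~\cite{CK} conjectured that every $b:\{-1,1\}^n\to\{-1,1\}$ satisfies
\begin{equation}\label{eq:CK}
I(b(X);Y)\le 1-H(\alpha).
\end{equation}
Samorodnitsky~\cite{Sam} settled the high-noise case, and Yu~\cite{Yu} obtained an explicit range for balanced functions. Several proofs of the whole conjecture appeared in 2026~\cite{Chen,KT,MB,OAI,KS}.

Javanmard and Woodruff~\cite{JW} studied the part of this information that is visible one coordinate at a time. They bounded $\sum_i I(b(X);Y_i)$ by $1-H(\alpha)$ for functions of any bias. They also showed that, when the bias is bounded away from $\pm1$, the first Fourier level accounts for $I(b(X);Y)$ up to an excess of $O(\lambda^2)$, where $\lambda=\rho^2$. If the coordinate-wise information vanishes, this remainder is all there is. We ask for its exact maximum, and for the corresponding maximum at every higher order.

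A function $b$ is \emph{correlation-immune of order $k-1$} if $b(X)$ is independent of every set of at most $k-1$ coordinates~\cite{Sie}. Equivalently, $\hat b(S)=0$ for $1\le |S|<k$~\cite{XM}. It is \emph{$(k-1)$-resilient} if it is also balanced. The case $k=2$ is the condition $\sum_iI(b(X);Y_i)=0$. The simplest example is the parity $x_1\cdots x_k$, which the noise flips with probability
\[
\alpha_k=\frac{1-\rho^k}{2}.
\]
This suggests the following statement.

\begin{conjecture}[Courtade--Kumar Inequality of Order $k$]\label{conj}
If $b$ is correlation-immune of order $k-1$, then
\begin{equation}\label{eq:main}
I(b(X);Y)\le 1-H(\alpha_k).
\end{equation}
\end{conjecture}

For any fixed $k$, the conjecture implies~\eqref{eq:CK}: replace each variable by a product of $k$ new variables. In the other direction, \eqref{eq:CK} is far from tight on this class. In high noise it allows information of order $\rho^2$ instead of $\rho^{2k}$. As $\alpha\to0$, the conditional entropy that it guarantees is too small by a factor of $k$.

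\subsection{Our Contributions}

We prove Conjecture~\ref{conj} except when $k\alpha$ lies between two absolute constants. The proofs do not use~\eqref{eq:CK}.

Let $s_b(x)$ be the number of neighbors of $x$ at which $b$ differs from $b(x)$. Call $b$ \emph{homogeneous of degree $k$} if $\hat b(S)=0$ for $|S|\ne k$. The function $s_b\,b$ has Fourier coefficients $|S|\hat b(S)$, so this is equivalent to $s_b\equiv k$. Parities are not the only examples: $\frac12(x_1x_3+x_1x_4+x_2x_3-x_2x_4)$ is another.

\subsubsection{The Low Noise Regime}

\begin{theorem}[Low Noise]\label{thm:low}
There is an absolute constant $c_0>0$ such that, for all $n,k\ge1$ and $0<\alpha\le c_0/k$, every Boolean function that is correlation-immune of order $k-1$ satisfies~\eqref{eq:main}. Equality holds if and only if the function is homogeneous of degree $k$.
\end{theorem}

The constant $c_0$ is effective but extremely small. The theorem comes from an inequality that needs no assumption on $b$. Let $T_\rho$ multiply the Fourier coefficient at $S$ by $\rho^{|S|}$, so that $T_\rho b(Y)=\E[b(X)\mid Y]$. Define
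\[
w_k(b)=\sum_{|S|<k}\hat b(S)^2,\qquad
\eta_k(b)=\sum_{|S|\ge k}\hat b(S)^2\min\Big\{\frac{|S|}{k}-1,\,1\Big\}.
\]
These measure the Fourier weight below and above level $k$. The first sum includes $S=\emptyset$.

\begin{theorem}[Fractional Moment Inequality]\label{thm:moment}
Let $\beta=1-10^{-5}$. For all $n,k\ge1$, every Boolean function $b$, and every $\rho\in(0,1)$ with $\rho^k\ge1/2$,
\[
\E\left[\left(\frac{1-(T_\rho b)^2}{1-\rho^{2k}}\right)^{\beta}\right]\ \ge\ 1+\frac{\eta_k(b)}{10}-2w_k(b).
\]
\end{theorem}

With exponent $1$ this would follow from Parseval's identity. What matters is that the exponent can be taken below $1$, independently of $k$ and $n$, while the leading constant stays exactly $1$. Entropy behaves like $v\log(1/v)$ in the conditional variance $v$, so any such exponent is enough when the noise is low.

Two earlier results are close to Theorem~\ref{thm:moment}. For $k=1$ and balanced $b$, the Hellinger inequality~\cite{OAI} gives the lower bound $1$ with exponent $1/2$. For general $k$, the bound $\E\sqrt{s_b}\ge c\sqrt k\,(1-w_k(b))$ is known with an absolute constant $c>0$; see Eldan, Kindler, Lifshitz and Minzer~\cite{EKLM}. A bound that loses a constant cannot identify the extremal functions.

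The first step of our proof adapts Ledoux's semigroup proof of Buser's inequality~\cite{Led}. The main new step is a Bernstein-type estimate for the square of a smoothed Boolean function. Its right side vanishes when the function is homogeneous of degree $k$, and this is what preserves the constant $1$.

\subsubsection{The High Noise Regime}

\begin{theorem}[High Noise]\label{thm:high}
Let $b$ be correlation-immune of order $k-1$. Suppose that $\rho^k\le1/3$, or that $b$ is balanced and $\rho^k\le2/3$. Then~\eqref{eq:main} holds, with equality if and only if $b$ is homogeneous of degree $k$.
\end{theorem}

This covers $k\alpha\ge0.55$, and $k\alpha\ge0.21$ for balanced functions. For $k=2$ and $\lambda\le1/3$, it replaces the bound $O(\lambda^2)$ from~\cite{JW} by the exact maximum $1-H(\frac{1-\lambda}{2})$. As in Yu's work~\cite{Yu}, the proof turns Fourier information into quadratic constraints on $T_\rho b$. To reach $2/3$ we use constraints at a whole sequence of intermediate noise levels.

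\subsubsection{Random Walks on Abelian Groups}

Since the estimates are uniform in $k$, they pass to other spaces. Let $A$ be a nontrivial finite abelian group. A \emph{symmetric random walk} on $A$ jumps by $v$ at rate $a_v=a_{-v}\ge0$. We assume that the possible jumps generate $A$. The spectral gap is the minimum, over nontrivial characters $\chi$, of
\[
\psi(\chi)=\sum_v a_v\big(1-\operatorname{Re}\chi(v)\big).
\]

\begin{theorem}[Abelian Groups]\label{thm:group}
Let $(Z_t)$ be a stationary symmetric random walk on $A$ with spectral gap $\psi_*$, and let $b:A\to\{-1,1\}$. For $t>0$ put $r=e^{-\psi_*t}$. Then
\begin{equation}\label{eq:group}
I(b(Z_0);Z_t)\le1-H\Big(\frac{1-r}{2}\Big)
\end{equation}
if $\psi_*t\le c_0$, or if $r\le1/3$, or if $b$ is balanced and $r\le2/3$.

In contrast, for every $r\in[0.8,1)$ there is a reversible chain on four states with a balanced $b$ that violates~\eqref{eq:group}, where $r$ is again defined by the spectral gap.
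\end{theorem}

So no argument that uses only a spectral gap can prove Theorem~\ref{thm:low}.

\subsection{Organization}
Section~\ref{sec:low} proves Theorems~\ref{thm:moment} and~\ref{thm:low}, and Section~\ref{sec:high} proves Theorem~\ref{thm:high}. Section~\ref{sec:app} gives applications, including the proof of Theorem~\ref{thm:group}. Three auxiliary lemmas are proved in the Appendix.

\section{Optimal Entropy Bound in the Low Noise Regime}\label{sec:low}

\subsection{Proof of Theorem~\ref{thm:moment}}

Write $w=w_k(b)$, $\eta=\eta_k(b)$ and $\gamma_S=|S|/k$. Let $P_s=T_{e^{-s/k}}$, which has multipliers $e^{-s\gamma_S}$. Set
\[
r=\rho^k=e^{-t},\qquad \delta=1-r^2,\qquad T=T_\rho=P_t .
\]
Since $1/2\le r<1$, we have $t\le\delta$. For real functions $u,v$ on the cube, define
\[
\Gamma(u,v)=\frac{T(uv)-Tu\cdot Tv}{\delta},\qquad \Gamma(u)=\Gamma(u,u).
\]
At each point, $\Gamma$ is a multiple of a covariance. Hence it satisfies the Cauchy--Schwarz inequality, and $\sqrt{\Gamma(\cdot)}$ is a seminorm. By Parseval's identity,
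\begin{equation}\label{eq:energy}
\E\,\Gamma(u,v)=\sum_S\ell_S\,\hat u(S)\hat v(S),\qquad \ell_S=\frac{1-r^{2\gamma_S}}{1-r^2}.
\end{equation}
If $|S|<k$ then $0\le\ell_S<1$. As a function of $\gamma_S$, the number $\ell_S$ is increasing and concave, with values $1$ and $1+r^2$ at $\gamma_S=1$ and $2$. Therefore
\begin{equation}\label{eq:ell}
\ell_S\ge1+\tfrac14\min\{\gamma_S-1,1\}\qquad\text{for }|S|\ge k.
\end{equation}
The random variable in the theorem is $y=\Gamma(b)$.

Beyond reversibility, we need only two facts about the noise.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $u,v$ be real functions on the cube and let $s\ge0$.
\begin{enumerate}
\item[(a)] At every point, $\displaystyle\Gamma(P_su)\le\frac{t}{\delta(t+s)}\|u\|_\infty^2$.
\item[(b)] There is a function $B$ with $P_{2s}u\cdot P_{2s}v=P_sB$ and $\|B\|_2\le\|u\|_2\|v\|_\infty$.
\end{enumerate}
\end{lemma}

We will bound the means of two concave functions of $y$. The first bound gains a multiple of $\eta$, but its function is linear near $y=1$. The second function is strictly concave, and its bound loses only a multiple of $\eta+w$. A mixture of the two proves the theorem.

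\bigskip
\noindent\textbf{Step 1: A Truncated Poincar\'e Inequality.}
Let
\[
\Psi(y)=\max_{0\le a\le3}\big(2a\sqrt y-a^2\big)=
\begin{cases} y,& y\le9,\\ 6\sqrt y-9,& y>9.\end{cases}
\]
We claim that
\begin{equation}\label{eq:step1}
\E\,\Psi(y)-1\ge\eta/5-w.
\end{equation}
Use the test function
\[
R=2\sum_{j\ge0}\frac{\delta}{(1+\delta)^{j+1}}P_{2jt}\,b,\qquad\text{for which}\qquad \hat R(S)=\frac{2}{1+\ell_S}\,\hat b(S).
\]
Lemma~\ref{lem:smooth}(a) gives $\Gamma(P_{2jt}b)\le1/(\delta(2j+1))$. We also have $\binom{2j}{j}4^{-j}\ge(4j+1)^{-1/2}$, by induction on $j$. The triangle inequality and the binomial series now give
\[
\sqrt{\Gamma(R)}\le\sum_{j\ge0}\frac{2\sqrt\delta}{(1+\delta)^{j+1}\sqrt{2j+1}}
\le\frac{2\sqrt{2\delta}}{1+\delta}\sum_{j\ge0}\binom{2j}{j}\frac{1}{(4(1+\delta))^{j}}
=\frac{2\sqrt2}{\sqrt{1+\delta}}<3.
\]
By Cauchy--Schwarz, $2\Gamma(b,R)-\Gamma(R)\le\Psi(y)$ at every point. Taking expectations and using~\eqref{eq:energy},
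\[
\E\,\Psi(y)\ge\sum_S\hat b(S)^2\Big(\frac{2\ell_S}{1+\ell_S}\Big)^2 .
\]
Discard the terms with $|S|<k$. For the others, \eqref{eq:ell} gives
\[
\Big(\frac{2\ell_S}{1+\ell_S}\Big)^2\ge1+2\,\frac{\ell_S-1}{\ell_S+1}\ge1+\tfrac29\min\{\gamma_S-1,1\}.
\]
This proves~\eqref{eq:step1}.

\bigskip
\noindent\textbf{Step 2: A Bernstein Estimate for a Square.}
Let
\[
G=eP_1b,\qquad \zeta=\|G-b\|_2 .
\]
Then $\hat G(S)=m_S\hat b(S)$, where $m_S=e^{1-\gamma_S}$. We have $(1-m_S)^2\le\min\{\gamma_S-1,1\}$ for $|S|\ge k$, and $(1-m_S)^2\le(e-1)^2<3$ otherwise. Also $|G|\le e$ and $b^2=1$. Hence
\begin{equation}\label{eq:zeta}
\zeta^2\le\eta+3w,\qquad \|G^2-1\|_2\le(1+e)\zeta .
\end{equation}
Let $N$ be the operator with multipliers $\gamma_S$. We claim that
\begin{equation}\label{eq:step2}
\|N(G^2)\|_2\le26\,\zeta .
\end{equation}

Let $\Pi$ be the projection onto the levels $|S|\ge6k$. Since $N$ annihilates constants, \eqref{eq:zeta} gives
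\[
\|N(\mathrm{Id}-\Pi)(G^2)\|_2\le6(1+e)\zeta\le22.4\,\zeta .
\]
For the high levels, put $G_j=e^jP_jb$ for integers $j\ge1$, so that $G_1=G$. By Lemma~\ref{lem:smooth}(b),
\begin{align*}
G_j^2&=e^{2j}P_{j/2}B_j, &\|B_j\|_2&\le1,\\
G_{j+1}^2-G_j^2&=e^{2j}\,P_j(G-b)\cdot P_j(G+b)=e^{2j}P_{j/2}B_j', &\|B_j'\|_2&\le(1+e)\zeta .
\end{align*}
The operator $e^{2j}N\Pi P_{j/2}$ has norm on $L^2$ at most
\[
\sup_{\gamma\ge6}\gamma\,e^{2j-\gamma j/2}=6e^{-j}.
\]
The first identity therefore shows that $N\Pi(G_j^2)\to0$ as $j\to\infty$. Summing the second identity over $j$ gives
\[
\|N\Pi(G^2)\|_2\le(1+e)\zeta\sum_{j\ge1}6e^{-j}\le13\,\zeta .
\]
The low and high parts are orthogonal, and $22.4^2+13^2<26^2$. This proves~\eqref{eq:step2}.

\bigskip
\noindent\textbf{Step 3: A Bound with Exponent $2/3$.}
We first show that $V=\Gamma(G)$ is close to $1$. Write
\[
V-1=\frac{(T-\mathrm{Id})(G^2)}{\delta}+(rG+TG)\,\frac{rG-TG}{\delta}+(G^2-1).
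\]
Since $1-e^{-t\gamma}\le\delta\gamma$, the first term has $L^2$ norm at most $26\zeta$ by~\eqref{eq:step2}. For the second term, note that for all $\gamma\ge0$,
\[
\frac{|e^{-t}-e^{-t\gamma}|}{\delta}\,e^{1-\gamma}\le|\gamma-1|\,e^{1-\gamma}\le1.6\,|1-e^{1-\gamma}|,
\]
because $x/(e^x-1)\le1.6$ for $x\ge-1$. As $|rG+TG|\le2e$, this term has norm at most $3.2e\zeta$. The third term is bounded in~\eqref{eq:zeta}. Altogether,
\begin{equation}\label{eq:V}
\|V-1\|_2\le40\,\zeta .
\end{equation}

By the Cauchy--Schwarz and Young inequalities, $\Gamma(b,G)\le\sqrt{yV}\le\frac34y^{2/3}+\frac14V^2$. Equivalently,
\[
\tfrac32\big(y^{2/3}-1\big)\ge2\Gamma(b,G)-V-1-\tfrac12(V-1)^2 .
\]
By~\eqref{eq:energy},
\[
\E[2\Gamma(b,G)-V]=\sum_S\hat b(S)^2\,\ell_S\big(1-(1-m_S)^2\big)\ge1-w-\zeta^2 .
\]
Here we used $\ell_S\ge1$ and $0<m_S\le1$ for $|S|\ge k$, and $0\le\ell_S\le1$ for $|S|<k$. Together with~\eqref{eq:V} and~\eqref{eq:zeta}, this gives
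\begin{equation}\label{eq:step3}
\tfrac32\big(\E\,y^{2/3}-1\big)\ge-w-801\zeta^2\ge-801\eta-2404w .
\end{equation}

\bigskip
\noindent\textbf{Step 4: Combining the Bounds.}
Let $\kappa=10^{-4}$, so that $1-\beta=\kappa/10$, and set
\[
\Lambda(u)=(1-\kappa)\big(\Psi(u)-1\big)+\tfrac32\kappa\big(u^{2/3}-1\big).
\]
By~\eqref{eq:step1} and~\eqref{eq:step3}, $\E\,\Lambda(y)\ge0.11\eta-2w$. It remains to show that $\Lambda(u)\le(u^\beta-1)/\beta$ for $u\ge0$. Both sides vanish at $u=1$, so we compare $u^{\beta-1}$ with
\[
\Lambda'(u)=(1-\kappa)\min\{1,3/\sqrt u\}+\kappa u^{-1/3}.
\]
\begin{itemize}
\item For $0<u\le1$, the weighted AM--GM inequality gives $\Lambda'(u)\ge u^{-\kappa/3}\ge u^{\beta-1}$.
\item For $1\le u\le729$, we have $1-u^{-1/3}\ge\frac1{10}\ln u$, since the left side is concave in $\ln u$ and the inequality holds at both endpoints. Hence $\Lambda'(u)\le1-\frac{\kappa}{10}\ln u\le u^{\beta-1}$.
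\item For $u\ge729$, we have $3/\sqrt u\le u^{-1/3}$, so $\Lambda'(u)\le u^{-1/3}\le u^{\beta-1}$.
\end{itemize}
Thus $\E\,y^\beta\ge1+\beta(0.11\eta-2w)\ge1+\eta/10-2w$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

The next lemma converts a fractional moment into an entropy bound.

\begin{lemma}[Supporting Power]\label{lem:support}
Let $0<\beta<1$, and let $F:[0,1]\to[0,\infty)$ be continuous and nondecreasing with $F(0)=0$. Suppose that $F$ is $C^2$ with $F'>0$ on some interval $(0,v_1]$, and that $vF''(v)/F'(v)\to0$ as $v\to0$. Then, for all sufficiently small $\delta>0$,
\[
F(\delta y)\ge F(\delta)+\delta F'(\delta)\,\frac{y^\beta-1}{\beta}\qquad\text{for }0\le y\le1/\delta .
\]
\end{lemma}

Take $F(v)=H(\frac{1-z}{2})$, where $z=\sqrt{1-v}$. Then $H(b(X)\mid Y)=\E\,F(\delta y)$ and $F(\delta)=H(\alpha_k)$. Differentiating,
\[
F'(v)=\frac{\artanh z}{2z\ln2},\qquad
\frac{vF''(v)}{F'(v)}=\frac{v}{2z^2}-\frac1{2z\artanh z}\longrightarrow0\quad(v\to0),
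\]
so Lemma~\ref{lem:support} applies. The function $F$ is concave, and $vF'(v)/F(v)\to1$ by l'H\^opital's rule. Hence $\frac12F(\delta)\le\delta F'(\delta)\le F(\delta)$ for small $\delta$.

Since $\delta\le4k\alpha$, Theorem~\ref{thm:moment} now yields an absolute constant $c_0>0$ with the following property. For $k\alpha\le c_0$, \emph{every} Boolean function satisfies
\begin{equation}\label{eq:robust}
H(b(X)\mid Y)\ge H(\alpha_k)\Big(1+\frac{\eta_k(b)}{20}-3w_k(b)\Big).
\end{equation}
Decrease $c_0$, if necessary, so that $c_0<1/2$ and $H(c_0)\le1/12$. Then $H(\alpha_k)\le1/12$, because $\alpha_k\le k\alpha$.

Now let $b$ be correlation-immune of order $k-1$, with mean $\mu$. Then $w_k(b)=\mu^2$, and Pinsker's inequality gives $H(b(X))\le1-\mu^2/2$. Therefore
\[
I(b(X);Y)\le1-H(\alpha_k)-\frac{\mu^2}{4}-\frac{\eta_k(b)}{20}H(\alpha_k).
\]
This proves~\eqref{eq:main}. Equality forces $\mu=0$ and $\eta_k(b)=0$, so $b$ is homogeneous of degree $k$. Conversely, such a function satisfies $T_\rho b=\rho^kb$ and attains equality. \qed

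\section{Optimal Entropy Bound in the High Noise Regime}\label{sec:high}

\subsection{Proof of Theorem~\ref{thm:high}}

Here the structure of the cube is not needed. Theorem~\ref{thm:high} is the case $Q_t=T_\rho$, $r=\rho^k$ of the following statement.

\begin{proposition}\label{prop:high}
Let $(Z_s)$ be a stationary reversible continuous-time Markov chain on a finite set, with semigroup $(Q_s)$. Fix $t>0$. Let $b$ be a Boolean function with mean $\mu$, and suppose that $b=\mu+\sum_ib_i$, where the $b_i$ are orthogonal and $Q_tb_i=u_ib_i$ with $0<u_i\le r$. If $0<r\le1/3$, or if $\mu=0$ and $0<r\le2/3$, then~\eqref{eq:group} holds. Equality holds if and only if $Q_tb=rb$.
\end{proposition}

In this section we measure information in nats. Let
\[
\phi(z)=\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big],
\]
so that $\phi'(z)=\artanh z$ and $\phi''(z)=1/(1-z^2)$. With $g=Q_tb$, we must show that $I=\E\,\phi(g)-\phi(\mu)$ is at most $\phi(r)$. If $Q_tb=rb$, then $\mu=0$ and equality is clear.

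\bigskip
\noindent\textbf{Step 1: Balanced Functions with $r\le2/3$.}
For $j\ge0$, put $r_j=r^{2^{-j}}$ and $g_j=Q_{(1-2^{-j})t}\,b$. Define
\[
D_j=2^j\,\E[g(g-r_jg_j)]=\sum_i\|b_i\|_2^2\,u_i^2\,2^j\big(1-(r/u_i)^{2^{-j}}\big).
\]
The identity $2(1-x)-(1-x^2)=(1-x)^2$ shows that
\[
D_j-D_{j-1}=2^{j-1}\|g-r_jg_j\|_2^2 .
\]
Since $|g_j|\le1$, we have $\E[g^2-r|g|]\le D_0$ and $(|g|-r_j)_+\le|g-r_jg_j|$. Consequently the function
\[
\Theta(z)=z^2-rz+\sum_{j\ge1}2^{j-1}(z-r_j)_+^2
\]
satisfies
\begin{equation}\label{eq:Theta}
\E\,\Theta(|g|)\le\lim_{j\to\infty}D_j=-\sum_i\|b_i\|_2^2\,u_i^2\ln(r/u_i)\le0 .
\end{equation}

\begin{lemma}[Pointwise Majorant]\label{lem:Theta}
For $0<r\le2/3$ and $0\le z\le1$, we have $\displaystyle\phi(z)\le\phi(r)+\frac{\artanh r}{r}\,\Theta(z)$.
\end{lemma}

Taking expectations gives $I\le\phi(r)$. By~\eqref{eq:Theta}, equality forces $u_i=r$ whenever $b_i\ne0$.

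\bigskip
\noindent\textbf{Step 2: Splitting the Information of a Biased Function.}
Now let $r\le1/3$. We may assume that $b$ is nonconstant and that $p=\prob(b=1)\le1/2$. Put
\[
f=\frac{1+b}{2},\qquad q=Q_tf,\qquad v=p(1-p),\qquad \theta=\frac{\E[(f-p)(q-p)]}{v}.
\]
The spectral assumption gives $0<\theta\le r$ and $\E(q-p)^2\le r\theta v$. The conditional mean of $q$ given $f$ is $\bar q=p+\theta(f-p)$. With $d=r-\theta$, it follows that
\begin{equation}\label{eq:resid}
\E(q-\bar q)^2\le\theta d\,v .
\end{equation}
Writing $D(\cdot\|\cdot)$ for binary relative entropy, we have
\[
I=J(\theta)+\E\,D(q\|\bar q),\qquad J(\theta)=\E\,D\big(p+\theta(f-p)\,\big\|\,p\big).
\]
Here $J(0)=J'(0)=0$, and direct differentiation gives
\[
J''(x)=\frac{v(1+x)}{(1-x)\big(x+v(1-x)^2\big)} .
\]
Since $4v=1-\mu^2$, for $0\le x\le1/3$ we get
\[
\phi''(x)-J''(x)=\frac{4x\mu^2}{(1-x^2)\big((1+x)^2-\mu^2(1-x)^2\big)}\ge\frac94\,x\mu^2 .
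\]
Integrating twice,
\begin{equation}\label{eq:J}
J(\theta)\le\phi(\theta)-\tfrac38\mu^2\theta^3 .
\end{equation}

\bigskip
\noindent\textbf{Step 3: Bounding the Remaining Term.}
For $0<a<1$, Taylor's formula gives
\[
\frac{D(z\|a)}{(z-a)^2}=\int_0^1\frac{(1-s)\,ds}{a_s(1-a_s)},\qquad a_s=a+s(z-a).
\]
This is convex in $z$, so it is largest at $z=0$ or $z=1$. These two values are $-\ln(1-x)/x^2$ with $x=a$ and $x=1-a$, and
\[
\frac{-\ln(1-x)}{x^2}\le\frac{1}{x\sqrt{1-x}} .
\]
Both values of $\bar q$ lie in $[q_0,1-q_0]$, where $q_0=p(1-\theta)$. On this interval $x\sqrt{1-x}$ is smallest at $q_0$. By~\eqref{eq:resid},
\[
\E\,D(q\|\bar q)\le K\theta d,\qquad K=\frac{v}{q_0\sqrt{1-q_0}}=\frac{1-p}{(1-\theta)\sqrt{1-p(1-\theta)}} .
\]
For fixed $\theta$, the function $K$ is concave in $p$, since $(1-\theta)^2K=(1-q_0)^{1/2}-\theta(1-q_0)^{-1/2}$. Its tangent at $p=0$ and the bound $\theta\le1/3$ give
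\[
K-1\le\frac{\theta-p(1+\theta)/2}{1-\theta}\le\frac{\theta(1-2p)}{1-\theta}=\frac{\theta|\mu|}{1-\theta}.
\]
Finally, $\phi(r)\ge\phi(\theta)+\theta d+d^2/2$, with strict inequality if $d>0$. Combining these estimates with~\eqref{eq:J} and maximizing over $d$,
\[
I-\phi(r)\le-\frac38\mu^2\theta^3+\frac{\theta^2|\mu|}{1-\theta}\,d-\frac{d^2}{2}
\le\frac{\mu^2\theta^3}{2}\Big(\frac{\theta}{(1-\theta)^2}-\frac34\Big)\le0 .
\]
Equality requires $d=0$, and then $\mu=0$. Together these give $Q_tb=rb$. \qed

\section{Applications}\label{sec:app}

\subsection{Coding Theory}

Identify the cube with $\mathbb F_2^n$, and let $M$ be a nonzero binary matrix whose row space has minimum distance $k$. A Boolean function of the syndrome $MX$ has its Fourier support in that row space. It is therefore correlation-immune of order $k-1$. In the ranges of Theorems~\ref{thm:low} and~\ref{thm:high}, no bit computed from the syndrome is more informative about $Y$ than a parity check of minimum weight.

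\subsection{Isoperimetry and Heat Smoothing}

\begin{corollary}\label{cor}
Let $b$ be $(k-1)$-resilient.
\begin{enumerate}
\item[(a)] With $\beta=1-10^{-5}$, we have $\E\,s_b^{\beta}\ge k^{\beta}$. Equality holds if and only if $s_b\equiv k$.
\item[(b)] For each $p\in[2,\infty)$ there is $c_p>0$, depending only on $p$, such that $\|T_\rho b\|_p\le\rho^k$ whenever $k\alpha\le c_p$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $\alpha\to0$ in Theorem~\ref{thm:moment}. Then $y\to s_b/k$, so $\E(s_b/k)^\beta\ge1+\eta_k(b)/10$. For (b), combine Theorem~\ref{thm:moment} with Lemma~\ref{lem:support} for $F(v)=1-(1-v)^{p/2}$.
\end{proof}

For $k=1$, part (a) is known with much smaller exponents~\cite{KP,OAI}. Part (b) concerns the heat smoothing problem of Mendel and Naor~\cite{MN}. For Boolean functions, Heilman, Mossel and Oleszkiewicz~\cite{HMO} obtain the bound $\rho^{2k/p}$ at all noise levels. In the stated range, part (b) gives the optimal exponent $k$.

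\subsection{Abelian Groups: Proof of Theorem~\ref{thm:group}}

The two high-noise cases follow from Proposition~\ref{prop:high}.

\bigskip
\noindent\textbf{Step 1: Short Times.}
Suppose that $\psi_*t\le c_0$, and let $(Q_s)$ be the semigroup of the walk. For a large integer $L$, form a list $v_1,\dots,v_n$ in which each $v\in A$ occurs $\lfloor a_vL\rfloor$ times. Define $\pi:\{-1,1\}^n\to A$ by $\pi(x)=\sum_{i:x_i=-1}v_i$. For a character $\chi$,
\[
\chi(\pi(x))=\prod_{i=1}^n\Big(\frac{1+\chi(v_i)}2+\frac{1-\chi(v_i)}2\,x_i\Big).
\]
The squared moduli of its Fourier coefficients form the law of a random set $S$ that contains each $i$ independently with probability $(1-\operatorname{Re}\chi(v_i))/2$. By Chebyshev's inequality, $|S|/L\to\psi(\chi)/2$ in probability.

Fix $0<\psi_0<\psi_*$, and take $k=\lfloor\psi_0L/2\rfloor$ and $\rho=e^{-2t/L}$. For $\chi\ne1$, the Fourier weight of $\chi\circ\pi$ below level $k$ tends to zero. In particular its mean tends to zero, so the law of $\pi(X)$ tends to the uniform law. Expanding $b$ in the finitely many characters of $A$, and writing $\mu=\E\,b$, we obtain
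\[
w_k(b\circ\pi)\to\mu^2,\qquad \|T_\rho(b\circ\pi)-(Q_tb)\circ\pi\|_2\to0,\qquad \rho^k\to e^{-\psi_0t}.
\]
Also $k\alpha\le\psi_*t/2\le c_0$. Apply~\eqref{eq:robust} to $b\circ\pi$, let $L\to\infty$, and then let $\psi_0\to\psi_*$. This gives
\[
H(b(Z_0)\mid Z_t)\ge(1-3\mu^2)\,H\Big(\frac{1-r}2\Big).
\]
Since $H(\frac{1-r}{2})\le H(c_0)\le1/12$ and $H(b(Z_0))\le1-\mu^2/2$, inequality~\eqref{eq:group} follows.

\bigskip
\noindent\textbf{Step 2: The Counterexample.}
Fix $r\in[0.8,1)$. On the states $(\sigma,\tau)\in\{-1,1\}^2$, flip $\tau$ at rate $a/2$ and flip $\sigma$ at rate $(1+\epsilon\tau)/2$. Here $a>1$, and $\epsilon>0$ is small. The chain is reversible for the uniform law. Take $b=\sigma$.

The negative of the generator has eigenvalue $a$ on $\tau$, and it acts on the span of $\sigma$ and $\sigma\tau$ by
\[
\begin{pmatrix}1&\epsilon\\ \epsilon&1+a\end{pmatrix}.
\]
This matrix has eigenvalues $\psi_1=1+O(\epsilon^2)$ and $\psi_2=1+a+O(\epsilon^2)$. It is diagonalized by a rotation through an angle $\omega=\epsilon/a+O(\epsilon^3)$. The spectral gap is $\psi_1$. Choose $t$ with $e^{-\psi_1t}=r$, and put $\Delta=r-r^{\psi_2/\psi_1}$. Then
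\[
Q_tb=\sigma\,\big(r-\Delta\sin^2\omega-\tau\Delta\sin\omega\cos\omega\big),
\]
and a Taylor expansion gives
\[
\E\,\phi(Q_tb)=\phi(r)+\omega^2\Delta\Big(\frac{\Delta}{2(1-r^2)}-\artanh r\Big)+O(\omega^4).
\]
The function
\[
\frac{(1-r^2)\artanh r}{r}=1-\sum_{j\ge1}\frac{2r^{2j}}{4j^2-1}
\]
is decreasing, and its value at $0.8$ is $0.45\ln3<1/2$. We can therefore fix $a$ so large that $r-r^{1+a}>2(1-r^2)\artanh r$. For small $\epsilon$ we then have $\E\,\phi(Q_tb)>\phi(r)$. \qed

\section{Conclusion}

Among functions that are correlation-immune of order $k-1$, the parity of $k$ bits is most informative when $k\alpha\le c_0$ or $\rho^k\le1/3$. For balanced functions the second range extends to $\rho^k\le2/3$. We have not proved Conjecture~\ref{conj} in the remaining range for any $k\ge2$.

Two routes to that range are blocked. A spectral gap alone is insufficient once $\rho^k\ge0.8$, by Theorem~\ref{thm:group}. Also, the exponent in Theorem~\ref{thm:moment} cannot be lowered to the Hellinger exponent $1/2$. To see this, let the walk on $\mathbb Z_6$ jump to each neighbor at rate $1$, so that $\psi_*=1$. Let $b$ equal $1$ on three consecutive points and $-1$ elsewhere. As $t\to0$, the ratio $(1-(Q_tb)^2)/(1-e^{-2t})$ tends to $2$ at four points and to $0$ at the other two. The approximation in the proof of Theorem~\ref{thm:group} then forces $\frac23\,2^\beta\ge1$. So the best exponent lies between $\log_2(3/2)$ and $1-10^{-5}$.

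\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Identify each function with its multilinear extension, so that $T_au(x)=u(ax)$, and write $\partial_S=\prod_{i\in S}\partial_i$. Fix a point $x$ of the cube. Under noise of correlation $a$, the coordinates are independent, with means $ax_i$ and variances $1-a^2$. Expanding $u$ around $ax$ and using orthogonality gives the standard identity
\begin{equation}\label{eq:local}
T_a(u^2)(x)=\sum_S(1-a^2)^{|S|}\big(\partial_Su(ax)\big)^2 .
\end{equation}

\noindent\textbf{Part (a).}
Let $a=e^{-s/k}$. Apply~\eqref{eq:local} to $T_au$ with correlation $\rho$ to get
\[
\delta\,\Gamma(P_su)(x)=\sum_{S\ne\emptyset}\big((1-\rho^2)a^2\big)^{|S|}\big(\partial_Su(a\rho x)\big)^2 .
\]
By convexity of the exponential function,
\[
\frac{(1-\rho^2)a^2}{1-a^2\rho^2}=\frac{e^{2t/k}-1}{e^{2(t+s)/k}-1}\le\frac{t}{t+s}\le1 .
\]
Comparing term by term with~\eqref{eq:local} at correlation $a\rho$, the sum is at most $\frac{t}{t+s}T_{a\rho}(u^2)(x)$. This proves (a).

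\medskip
\noindent\textbf{Part (b).}
Again let $a=e^{-s/k}$, and define on the cube
\[
B(x)=\sum_S\big(-a^2(1-a^2)\big)^{|S|}\,\partial_Su(ax)\,\partial_Sv(ax).
\]
Suppose first that $n=1$, with $u=u_0+u_1x$ and $v=v_0+v_1x$. Then
\[
B=u_0v_0+a^4u_1v_1+a(u_0v_1+u_1v_0)x,
\]
so $T_aB=T_{a^2}u\cdot T_{a^2}v$. For general $n$, both sides of this identity are bilinear in $(u,v)$, and both factor over the coordinates when $u$ and $v$ are monomials. Hence the identity holds in every dimension.

By Cauchy--Schwarz and~\eqref{eq:local},
\[
B^2\le T_a(u^2)\,T_a(v^2)\le\|v\|_\infty^2\,T_a(u^2).
\]
Taking expectations proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:support}}

Let $h(v)=v^{1-\beta}F'(v)$. Decrease $v_1$ so that $vh'(v)/h(v)\ge(1-\beta)/2$ on $(0,v_1]$. Then $h$ is increasing on this interval, and $h(v)\to0$ as $v\to0$. With $v=\delta y$, the required inequality reads
\[
F(v)\ge F(\delta)+h(\delta)\,\frac{v^\beta-\delta^\beta}{\beta}.
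\]
Let $\delta<v_1$. On $(0,v_1]$, the difference between the two sides vanishes at $\delta$ and has derivative $v^{\beta-1}(h(v)-h(\delta))$. It is therefore nonnegative there, and also at $0$ by continuity. For $v_1\le v\le1$, the left side is at least $F(v_1)>0$. The right side is at most $F(\delta)+h(\delta)/\beta$, which tends to zero with $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:Theta}}

Since $1-r_j\le2^{-j}\ln(1/r)$, the series defining $\Theta$ converges uniformly. So $\Theta$ is continuous on $[0,1]$, and it is $C^1$ on $[0,1)$. Its second derivative is $2$ on $(0,r)$ and $2^{j+1}$ on $(r_j,r_{j+1})$ for $j\ge0$.

Put $a=\artanh(r)/r\ge1$ and $U=\phi(r)+a\Theta-\phi$. Then $U(r)=U'(r)=0$, and we must show that $U\ge0$. On $[0,r]$ we have $\phi''\le9/5<2$, so $U$ is convex and nonnegative there. It remains to show that $U'\ge0$ on $[r,1)$. We use the bound $2^j(1-x^{2^{-j}})\ge1-x$, valid for $0<x<1$.

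\medskip
\noindent\textbf{Case 1: $r\le1/2$.}
On $(r_j,r_{j+1})$,
\[
\phi''\le\frac1{1-r_j}\le\frac{2^j}{1-r}\le2^{j+1}\le a\Theta''.
\]
Hence $U'$ is nondecreasing.

\medskip
\noindent\textbf{Case 2: $1/2\le r\le2/3$.}
On each interval $[r_j,r_{j+1}]$, the function $\Theta'$ is affine and $\phi'$ is convex, so $U'$ is concave. It therefore suffices to prove that $U'(r_{j+1})\ge U'(r_j)$ for all $j\ge0$. With $x=r_{j+1}$,
\begin{align*}
\phi'(r_{j+1})-\phi'(r_j)&=\frac12\ln\frac{(1+x)^2}{1+x^2}\le\frac{\ln2}{2}<0.35,\\
\Theta'(r_{j+1})-\Theta'(r_j)&=2^{j+1}x(1-x)\ge2(\sqrt r-r).
\end{align*}
In this range $a$ increases with $r$, while $\sqrt r-r$ decreases. For $1/2\le r\le0.64$, we have $2a(\sqrt r-r)\ge0.32\ln3>0.35$. For $0.64\le r\le2/3$, we have $2a(\sqrt r-r)\ge0.299\cdot1.18>0.35$. This completes the proof. \qed

\end{document}
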